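# SHARP WORST-CASE LOSS OF STATIONARY POLICIES IN MARKOV DECISION PROCESSES WITH VARYING DISCOUNT FACTORS AND RUIN CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

This paper determines how much stationary policies can lose in discrete-time Markov decision processes (DTMDPs) with Borel spaces and a state-dependent discount factor, when $k$ discounted ruin probabilities are constrained along with the usual costs. If the discount factor is bounded away from one and $1/C_0+\dots+1/C_k\le1$, then every policy can be replaced by a randomized stationary one that multiplies the occupation measure by at most $C_0$ and the $j$th ruin probability by at most $C_j$. No other constants are valid for all such models, even for finite models and Markov policies. If the discount factor is only pointwise less than one, the replacement remains possible under the strict inequality, for policies whose accumulated discount tends to zero almost surely. A cash-balance system shows that strictness cannot be omitted.

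**Keywords:** constrained Markov decision processes, varying discount factors, ruin probability, stationary policies, occupation measures, lower bound

**Classification:** 90C40, 60J05

## 1. INTRODUCTION

This paper asks how far the reduction of constrained DTMDPs to stationary policies can be extended. Its starting point is the work of Wu and Tang [20] on Borel models with a measurable discount factor $\alpha(x)$. Their Theorem 3.4(b) states that, under hypotheses including $\sup_x\alpha(x)<1$, each policy has the same occupation measure as some randomized stationary policy. Stationarity therefore costs nothing, however many discounted costs are constrained.

This principle has a long history; see [1, 2, 4]. For Borel spaces, [9] treats unbounded rewards, [22] treats non-constant discount factors, and [6, 10] treat absorbing models. Beyond absorbing models, [12] constructs transient policies with no equivalent stationary policy, while [5] shows that stationary policies still give the constrained value under continuity-compactness, finiteness and Slater conditions.

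In the cash-balance system of [20], a natural further constraint is a bound on the discounted probability of an overdraft, after which the system keeps running. This is a discounted cost with its own state-dependent discount factor, namely $\alpha$ set to zero on the overdraft set. Stationary policies are known to be insufficient when criteria have different discount factors [11], and when hitting probabilities of non-absorbing sets are constrained [8, 21]. One remedy is to record in the state which sets have been visited [18, 21], which requires memory. Another is to bound the probability of a visit by the expected number of visits [15], which can lose a factor $1/(1-\sup\alpha)$. We know of no earlier bound for a single stationary policy that is independent of the discount factor.

We find all such bounds. Suppose that there are $k$ ruin sets, that the occupation measure may grow by a factor $C_0$, and that the $j$th ruin probability may grow by a factor $C_j$. A stationary policy with these guarantees exists, for every policy in every model with $\sup\alpha<1$, if and only if
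$$\frac1{C_0}+\frac1{C_1}+\dots+\frac1{C_k}\le1. \tag{1}$$
Thus all nonnegative discounted costs together count as one criterion, and the best common factor is $k+1$. The lower bound needs only a finite model with two actions, one cost and nested ruin sets. For terminating policies and strict inequality in (1), we also remove the hypothesis $\sup\alpha<1$.

The stationary policy is obtained by routing mass through capacities in order of priority. This idea comes from the filling scheme of [3, 17], and fixing a policy on growing sets of states goes back to [16]. The main new step is the inequality of Lemma 3.4 for a sequence of such routings.

Section 2 describes the model. Subsection 3.1 studies flows, Subsection 3.2 constructs the stationary policy, and Subsection 3.3 proves the lower bound. Section 4 gives an exact integral test for the conclusion of [20, Theorem 3.4(b)] in the cash-balance system with a discount factor nondecreasing in $|x|$. Section 5 concludes.

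## 2. THE MODEL OF DTMDPS WITH RUIN CONSTRAINTS

We work with the model
$$\mathcal M:=\{S,A,A(x),Q(dy|x,a),\alpha(x),(c^l,\,0\le l\le q),(D_j,\,1\le j\le k),\gamma\}.$$
The state space $S$ and the action space $A$ are Borel spaces. The set $K:=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a measurable map from $S$ to $A$. The transition law is $Q$ and the initial distribution is $\gamma$. The discount factor $\alpha:S\to[0,1)$ and the costs $c^l:K\to\mathbb R$ are measurable.

The *ruin sets* $D_j$ are arbitrary Borel subsets of $K$. A set $B$ of states is identified with $K\cap(B\times A)$.

Let $\Pi$ and $\Phi$ be the sets of randomized history-dependent and randomized stationary policies. A policy is *Markov* if it uses only the time and the current state. A lottery over countably many policies, drawn at time zero, is equivalent to a policy [7, Section 3.5]. We write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the law of the process $(x_m,a_m)_{m\ge0}$ under $\pi$ and the corresponding expectation.

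**Definition 2.1.** Let $T_j:=\inf\{m\ge0:(x_m,a_m)\in D_j\}$. The *occupation measure* and the *discounted ruin probabilities* of $\pi$ are
$$\mu^\pi(\Gamma):=\mathbb E^\pi\sum_{m=0}^\infty\prod_{i<m}\alpha(x_i)\,I_\Gamma(x_m,a_m),\qquad R_j(\pi):=\mathbb E^\pi\Big[\prod_{i<T_j}\alpha(x_i);\,T_j<\infty\Big].$$
The discounted costs are $V^l(\pi):=\int c^l\,d\mu^\pi$, whenever defined. The policy $\pi$ is *terminating* if $\prod_{i<m}\alpha(x_i)\to0$ almost surely.

Put $\kappa:=1-\alpha>0$. We regard discounting as killing: after the action at time $m$, the process is killed with probability $\kappa(x_m)$. Let $\zeta\le\infty$ be the last time at which it is alive. A *visit* always means a visit at a finite time $m\le\zeta$. Then $\mu^\pi$ counts expected visits, and $R_j(\pi)$ is the probability of visiting $D_j$.

The measure $\kappa\mu^\pi$ is the law of $(x_\zeta,a_\zeta)$ on $\{\zeta<\infty\}$. Hence
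$$\int\kappa\,d\mu^\pi\le1,\quad\text{with equality if and only if $\pi$ is terminating.} \tag{2}$$

The following hypotheses are used only where stated.

**Assumption 2.2.** (a) $\bar\alpha:=\sup_x\alpha(x)<1$.

(b) $\sup_{\pi\in\Pi}\int|c^l|\,d\mu^\pi<\infty$ for $0\le l\le q$.

**Definition 2.3.** A vector $(C_0,\dots,C_k)\in[1,\infty)^{k+1}$ is *attainable* if, for every model satisfying Assumption 2.2(a) and every $\pi\in\Pi$, there is $\varphi\in\Phi$ with
$$\mu^\varphi\le C_0\mu^\pi\qquad\text{and}\qquad R_j(\varphi)\le C_jR_j(\pi)\quad(1\le j\le k). \tag{3}$$

**Remark 2.4.** (a) Assumption 2.2 follows from [20, Assumption 2.5(a),(b)]. We need no continuity or compactness.

(b) Under Assumption 2.2(a), a stationary policy with $\mu^\varphi=\mu^\pi$ satisfies $R_j(\varphi)\le\mu^\pi(D_j)\le R_j(\pi)/(1-\bar\alpha)$. This factor is sharp. Take one state and two actions, the first being ruinous. Let $\pi$ use the first action forever with probability $\delta$, and the second forever otherwise. Then $R_1(\pi)=\delta$, whereas $R_1(\varphi)=\delta/(1-\alpha+\alpha\delta)$.

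## 3. MAIN STATEMENTS

This section proves that (1) characterizes the attainable vectors.

### 3.1. Properties of flows

Put $P(dy|x,a):=\alpha(x)Q(dy|x,a)$, and let $P_\varphi$ be the kernel on $S$ obtained by averaging $P$ over $\varphi\in\Phi$. For a measure $\eta$ on $K$, let $\hat\eta$ be its marginal on $S$, and write $\eta(f):=\int f\,d\eta$ and $\eta P:=\int P(\cdot|x,a)\,d\eta$. The total variation norm is $\|\cdot\|$, and $\|\eta-\eta'\|_\kappa:=\|\kappa\eta-\kappa\eta'\|$.

Write $(\lambda\circ\varphi)(dx,da):=\lambda(dx)\varphi(da|x)$. Every measure $\eta$ on $K$ with $\sigma$-finite marginal has a disintegration $\eta=\hat\eta\circ\varphi$ with $\varphi\in\Phi$ [13, Proposition D.8]. For finite measures $\beta=\hat\beta\circ\psi$ and $\beta'=\hat\beta'\circ\psi'$, the triangle inequality gives
$$\int\|\psi(\cdot|x)-\psi'(\cdot|x)\|\,\hat\beta(dx)=\|\hat\beta\circ\psi-\hat\beta\circ\psi'\|\le2\|\beta-\beta'\|. \tag{4}$$

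**Definition 3.1.** Let $0<s\le1$. A finite measure $\eta$ on $K$ is an *$s$-flow with loss $\ell$* if $\ell$ is a nonnegative measure on $S$ and
$$\hat\eta+\ell=s\gamma+\eta P. \tag{5}$$

For example, let $\tau$ be a stopping time of $(x_m,a_m)$, and let $\rho$ count the expected visits under $\pi$ at times $m<\tau$. If $\rho$ is finite, it is a $1$-flow whose loss is the law of $x_\tau$ on $\{\tau<\infty,\ \tau\le\zeta\}$. Indeed, both sides of (5) then count the visits to states at times $m\le\tau$. We call $\rho$ the *flow of $\pi$ before $\tau$*.

**Lemma 3.2.** (a) If $\eta=\hat\eta\circ\varphi$ is an $s$-flow with loss $\ell$, then
$$\eta(\kappa)=s-\|\ell\|\qquad\text{and}\qquad\|\eta-s\mu^\varphi\|_\kappa\le\|\ell\|.$$

(b) If $\varphi_n,\varphi\in\Phi$ and $\|\mu^{\varphi_n}-\mu^\varphi\|_\kappa\to0$, then $R_j(\varphi)\le\liminf_nR_j(\varphi_n)$.

*Proof.* (a) The equality follows by taking total masses in (5). Iterating (5) gives
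$$\hat\eta=\sum_{m<M}(s\gamma-\ell)P_\varphi^m+\hat\eta P_\varphi^M.$$
Since $\sum_mP_\varphi^m\kappa\le1$, the last term tends to zero in $\|\cdot\|_\kappa$, and the terms containing $\ell$ contribute at most $\|\ell\|$ in that norm.

(b) Let $d_n(x):=\|\varphi_n(\cdot|x)-\varphi(\cdot|x)\|\le2$. Applying (4) to $\kappa\mu^\varphi$ and $\kappa\mu^{\varphi_n}$ gives $\hat\mu^\varphi(\kappa d_n)\to0$. Each finite measure $\gamma P_\varphi^m$ is absolutely continuous with respect to $\kappa\hat\mu^\varphi$, so $\gamma P_\varphi^m(d_n)\to0$.

Replacing the decision rules one at a time shows that the laws of the two killed processes up to time $M$ differ by at most $\sum_{m\le M}\gamma P_\varphi^m(d_n)$. Hence the probabilities of visiting $D_j$ by time $M$ converge. Take the supremum over $M$. $\square$

The next lemma routes the initial mass $s\gamma$ within a capacity $\rho$. At each state, a preferred part $\beta$ of the capacity is used first.

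**Lemma 3.3.** Fix a $1$-flow $\rho$ with loss $\ell$. To each $s\in(0,1]$ and each measure $\beta=\hat\beta\circ\psi\le\rho$ one can assign an $s$-flow $\eta\le\rho$, with loss at most $\ell$, so that the following hold.

(a) There is a Borel set $G\subset S$ such that $\eta\ge\beta$ on $G$, and $\eta=\hat\eta\circ\psi\le\beta$ outside $G$.

(b) The map $(s,\beta)\mapsto\eta$ is continuous in total variation.

*Proof.* Write $\rho-\beta=(\hat\rho-\hat\beta)\circ\chi$. For a finite measure $\lambda$ on $S$, put
$$\Psi_\beta\lambda:=(\lambda\wedge\hat\beta)\circ\psi+(\lambda\wedge\hat\rho-\lambda\wedge\hat\beta)\circ\chi.$$
The two terms are at most $\beta$ and $\rho-\beta$, respectively, and both are nondecreasing in $\lambda$. The marginal of $\Psi_\beta\lambda$ is $\lambda\wedge\hat\rho$. A Hahn decomposition of $\lambda-\lambda'$ therefore shows that
$$\text{the marginal of }|\Psi_\beta\lambda-\Psi_\beta\lambda'|\text{ is at most }|\lambda-\lambda'|. \tag{6}$$
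By (4), replacing $\beta$ by $\beta'\le\rho$ changes each of the two terms by at most $3\|\beta-\beta'\|$. Thus
$$\|\Psi_\beta\lambda-\Psi_{\beta'}\lambda\|\le6\|\beta-\beta'\|. \tag{7}$$

Starting from zero, the iterates of $\lambda\mapsto s\gamma+(\Psi_\beta\lambda)P$ increase and are bounded by $\gamma+\rho P=\hat\rho+\ell$. By (6), their limit satisfies
$$\lambda=s\gamma+(\Psi_\beta\lambda)P\le\hat\rho+\ell.$$
Hence $\eta:=\Psi_\beta\lambda\le\rho$ is an $s$-flow with loss $\lambda-\lambda\wedge\hat\rho\le\ell$.

(a) Take $G$ such that $\lambda\ge\hat\beta$ on $G$ and $\lambda\le\hat\beta$ outside $G$.

(b) Let $\lambda'$ correspond to $(s',\beta')$. By (6) and (7),
$$\|\lambda-\lambda'\|\le|s-s'|+6\|\beta-\beta'\|+\int\alpha\,d|\lambda-\lambda'|,$$
that is, $\|\lambda-\lambda'\|_\kappa\le|s-s'|+6\|\beta-\beta'\|$. For every $h>0$,
$$\|\lambda-\lambda'\|\le h^{-1}\|\lambda-\lambda'\|_\kappa+(\hat\rho+\ell)\{\kappa<h\},$$
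and the last term tends to zero with $h$. So $\lambda$ depends continuously on $(s,\beta)$. By (6) and (7), so does $\eta$. $\square$

We now iterate this construction. Let $\rho_1\le\dots\le\rho_{n+1}$ be $1$-flows whose losses have masses $\delta_1,\dots,\delta_{n+1}$. Let $t_1,\dots,t_n\ge0$ have sum less than one, and put $s_j:=1-t_1-\dots-t_j$, with $s_0:=1$.

Start with $\eta_0=\beta_0:=\rho_1=\hat\rho_1\circ\varphi_0$. For $j=1,\dots,n$, proceed as follows.

1. Apply Lemma 3.3 with $\rho=\rho_{j+1}$, $\beta=\beta_{j-1}$, $\psi=\varphi_{j-1}$ and $s=s_j$. This gives a flow $\eta_j$ and a set $G_j$.
2. Put $\beta_j:=\beta_{j-1}\vee\eta_j$. This measure equals $\eta_j$ on $G_j$ and $\beta_{j-1}$ outside $G_j$.
3. Let $\varphi_j$ equal $\varphi_{j-1}$ outside $G_j$, and a disintegration of $\eta_j$ on $G_j$.

Denote the loss of $\eta_j$ by $\ell_j$. By induction, for $0\le j\le n$,
$$\eta_j\le\beta_j\le\rho_{j+1},\qquad\eta_j=\hat\eta_j\circ\varphi_j,\qquad\beta_j=\hat\beta_j\circ\varphi_j,\qquad\|\ell_j\|\le\delta_{j+1}. \tag{8}$$
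By Lemma 3.3(b), each $\eta_j$ and $\beta_j$ is continuous in $(t_1,\dots,t_j)$ in total variation.

**Lemma 3.4.** Let $Y_j$ be the probability of visiting $Z_j:=G_j\cup\dots\cup G_n$ under $\varphi_n$. Then
$$\sum_{i=j}^nt_iY_i\le\delta_j\qquad(1\le j\le n). \tag{9}$$

*Proof.* Put $Z_{n+1}:=\emptyset$. For $1\le j\le n+1$, let $p_j(x)$ be the probability of visiting $Z_j$ under $\varphi_n$ from the initial state $x$. Define
$$e_j(x,a):=I_{Z_j}(x)\big(1-Pp_j(x,a)\big)\ge0,\qquad B_j:=(\beta_n-\eta_{j-1})(e_j)\ge0.$$
In particular, $p_{n+1}=0$ and $B_{n+1}=0$.

Fix $j\le n$. On $Z_j$ we have $p_j=1$. Outside $Z_j$, the kernels $\varphi_{j-1},\dots,\varphi_n$ coincide and $p_j=P_{\varphi_n}p_j$. Hence (8) and (5) give, for $i=j-1$ and $i=j$,
$$\eta_i(e_j)=\eta_i(p_j-Pp_j)=s_iY_j-\ell_i(p_j). \tag{10}$$

The nonnegative measure $\beta_n-\eta_j$ vanishes on $Z_j\setminus Z_{j+1}$, because there $\beta_n=\beta_j=\eta_j$. On $Z_{j+1}$ we have $e_j\le e_{j+1}$, because $p_j\ge p_{j+1}$. Therefore $(\beta_n-\eta_j)(e_j)\le B_{j+1}$. Together with (10), this gives
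$$B_j\le(\eta_j-\eta_{j-1})(e_j)+B_{j+1}=-t_jY_j+\ell_{j-1}(p_j)-\ell_j(p_j)+B_{j+1}.$$
Since $\ell_j(p_j)\ge\ell_j(p_{j+1})$, these inequalities telescope to
$$\sum_{i=j}^nt_iY_i+B_j\le\ell_{j-1}(p_j)\le\delta_j. \tag{11}$$
This proves (9). $\square$

### 3.2. Existence of the stationary policy

We use the Knaster–Kuratowski–Mazurkiewicz theorem [14] in the following form. Let $F_1,\dots,F_k$ be closed subsets of $\Delta=\{t\in[0,\infty)^k:\sum_jt_j=u\}$, where $u>0$. If every $t\in\Delta$ belongs to some $F_j$ with $t_j>0$, then $\bigcap_jF_j\ne\emptyset$.

**Theorem 3.5.** Let $\pi\in\Pi$ and $C_0,\dots,C_k\in[1,\infty)$. Suppose that one of the following holds:

(a) $\mu^\pi$ is finite, as it is under Assumption 2.2(a), and $\sum_{j=0}^k1/C_j\le1$;

(b) $\pi$ is terminating and $\sum_{j=0}^k1/C_j<1$.

Then there is a terminating policy $\varphi\in\Phi$ satisfying (3).

*Proof.* If $R_j(\pi)=0$, then $\mu^\pi(D_j)=0$, and $\mu^\varphi\le C_0\mu^\pi$ already implies $R_j(\varphi)=0$. Discard these sets. Put $r_j:=R_j(\pi)$ and $y_j:=C_jr_j$, and number the remaining sets so that $y_1\ge\dots\ge y_k>0$.

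Let $\epsilon:=0$ in case (a), and $\epsilon:=\frac12(1-\sum_{j=0}^k1/C_j)$ in case (b). Let $\Delta$ be the simplex above with $u:=\epsilon+\sum_{j=1}^k1/C_j$. We shall construct terminating policies $\varphi^t\in\Phi$, $t\in\Delta$, such that

(i) $\mu^{\varphi^t}\le C_0\mu^\pi$;

(ii) $t\mapsto\mu^{\varphi^t}$ is continuous for $\|\cdot\|_\kappa$;

(iii) $\sum_{i=j}^kt_iR_i(\varphi^t)\le\sum_{i=j}^kr_i+\epsilon y_k$ for $1\le j\le k$.

If $k=0$, there is no parameter $t$, only (i) is needed, and $y_k$ is read as $1$ below.

These properties imply the theorem. Multiply (iii) by $1/y_1$ for $j=1$ and by $1/y_j-1/y_{j-1}\ge0$ for $j\ge2$, and add. The result is
$$\sum_{j=1}^kt_j\frac{R_j(\varphi^t)}{y_j}\le\sum_{j=1}^k\frac{r_j}{y_j}+\epsilon=\sum_{j=1}^kt_j.$$
So each $t$ belongs to $F_j:=\{t:R_j(\varphi^t)\le y_j\}$ for some $j$ with $t_j>0$. These sets are closed by (ii) and Lemma 3.2(b). Any point of their intersection gives (3).

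*Construction in case (a).* For $j\le k$, let $\rho_j$ be the flow of $\pi$ before $\min\{T_j,\dots,T_k\}$, and let $\rho_{k+1}:=\mu^\pi$. Then $\delta_j\le r_j+\dots+r_k$ and $\delta_{k+1}=0$. Run the construction of Subsection 3.1 with $n=k$, and put $\varphi^t:=\varphi_k$.

The flow $\eta_k$ has no loss. By Lemma 3.2(a), $\eta_k=s_k\mu^{\varphi^t}$ and $\varphi^t$ is terminating. Since $\eta_k\le\mu^\pi$, and since $s_k\ge1/C_0$ does not depend on $t$, properties (i) and (ii) follow.

Outside $Z_j$ we have $\eta_k\le\beta_k=\beta_{j-1}\le\rho_j$, and $\rho_j(D_j)=0$. Thus $\mu^{\varphi^t}(D_j\setminus Z_j)=0$, so $R_j(\varphi^t)\le Y_j$. Lemma 3.4 now gives (iii).

*Construction in case (b).* Choose integers $N_1<N_2<\cdots$ such that
$$\mathbb P^\pi(\zeta\ge N_i)\le4^{-i}\epsilon\min\{1,y_k\}.$$
For $j\le k$, let $\rho_j$ be the flow of $\pi$ before $\min\{T_j,\dots,T_k,N_1\}$. For $i\ge1$, let $\rho_{k+i}$ be its flow before $N_i$. These measures are finite and increasing, and
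$$\delta_j\le r_j+\dots+r_k+\epsilon y_k\quad(j\le k),\qquad\delta_{k+i}\le4^{-i}\epsilon.$$
Extend $t$ by $t_{k+i}:=2^{-i}\epsilon$, and run the construction indefinitely. The numbers $s_n$ decrease to a limit $s\ge1/C_0$ that does not depend on $t$.

Now let $Z_j:=\bigcup_{i\ge j}G_i$. Define $\varphi^t:=\varphi_{j-1}$ outside $Z_j$, for every $j$, and $\varphi^t:=\varphi_0$ on $\bigcap_jZ_j$. This is consistent, because $\varphi_i=\varphi_{j-1}$ outside $Z_j$ for all $i\ge j$.

Let $Y_j$ be the probability of visiting $Z_j$ under $\varphi^t$. Both $Y_j$ and the corresponding probabilities in Lemma 3.4 can be computed under $\varphi_{j-1}$. The latter therefore increase to $Y_j$ as $n\to\infty$. Consequently,
$$\sum_{i\ge j}t_iY_i\le\delta_j\quad(j\ge1),\qquad\text{and so}\qquad Y_{k+i}\le2^{-i}\quad(i\ge1). \tag{12}$$

The policies $\varphi_n$ and $\varphi^t$ agree outside $Z_{n+1}$. Comparing the laws of $(x_\zeta,a_\zeta)$ gives $\|\mu^{\varphi_n}-\mu^{\varphi^t}\|_\kappa\le2Y_{n+1}$. By Lemma 3.2(a),
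$$\|\eta_n-s\mu^{\varphi^t}\|_\kappa\le\delta_{n+1}+2Y_{n+1}+(s_n-s)\to0,$$
uniformly in $t$. Since $\eta_n\le\mu^\pi$ and $\eta_n$ is continuous in $t$, we obtain (i) and (ii). Since $\eta_n(\kappa)=s_n-\|\ell_n\|\to s$, the policy $\varphi^t$ is terminating.

As in case (a), $\eta_n(D_j\setminus Z_j)=0$ for $j\le k\le n$. The same then holds for $\mu^{\varphi^t}$. Hence $R_j(\varphi^t)\le Y_j$, and (12) gives (iii). $\square$

By (3), $V^l(\varphi)\le C_0V^l(\pi)$ for all nonnegative costs at once. The next corollary covers costs unbounded in both directions, as in [20], and undiscounted chance constraints, as in [15, 18].

**Corollary 3.6.** (a) Suppose that Assumption 2.2 and (1) hold, and put $V_*^l:=\inf_{\sigma\in\Pi}V^l(\sigma)$. The policy of Theorem 3.5 satisfies
$$V^l(\varphi)-V_*^l\le C_0\big(V^l(\pi)-V_*^l\big)\qquad(0\le l\le q).$$

(b) Consider an undiscounted Borel model with finite horizon $H$, and let $\sum_{j=0}^k1/C_j<1$. For every $\pi$ there is a randomized Markov policy under which the law of each $(x_m,a_m)$, $m\le H$, is at most $C_0$ times its law under $\pi$, and the probability of meeting $D_j$ by time $H$ is at most $C_j$ times that under $\pi$.

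*Proof.* (a) If $C_0=1$, then $\mu^\varphi=\mu^\pi$ by (2). Otherwise $(C_0\mu^\pi-\mu^\varphi)/(C_0-1)$ is a $1$-flow without loss. By Lemma 3.2(a) it is an occupation measure, so its integral of $c^l$ is at least $V_*^l$. Rearranging gives the claim.

(b) Include time in the state, and add an absorbing state after time $H$. Choose a constant $\alpha<1$ such that the numbers $\alpha^HC_j$ satisfy (1), and apply Theorem 3.5(a) with these numbers. The weights $\alpha^m$ cancel in the comparison of the laws at time $m$. Each discounted ruin probability lies between $\alpha^H$ times the undiscounted one and the undiscounted one itself. $\square$

**Remark 3.7.** For $k=1$ no fixed point theorem is needed, and the bound can be refined. Under Assumption 2.2(a), take any $C_0\ge1$ and use the construction of case (a) with $s_1=1/C_0$. The measure $\beta_1-\rho_1$ is carried by $Z_1$, where $e_1\ge1-\bar\alpha$. Its mass is at least $\eta_1(D_1)\ge s_1R_1(\varphi_1)$. So (11) yields
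$$\mu^{\varphi_1}\le C_0\mu^\pi,\qquad R_1(\varphi_1)\le\frac{C_0}{C_0-\bar\alpha}R_1(\pi).$$
For $C_0=1$ this is the bound of Remark 2.4(b).

### 3.3. The lower bound

**Theorem 3.8.** Let $C_0,\dots,C_k\in[1,\infty)$ satisfy $\Lambda:=\sum_{j=0}^k1/C_j>1$. There is a finite model with a constant discount factor, at most two actions per state, one cost $c^0\ge0$ and nested sets of states $D_1\supset\dots\supset D_k$, together with a policy $\pi$, such that no randomized Markov policy $\sigma$ satisfies
$$V^0(\sigma)\le C_0V^0(\pi)\qquad\text{and}\qquad R_j(\sigma)\le C_jR_j(\pi)\quad(1\le j\le k).$$

*Proof.* Let $H\ge2$ be an integer and put $\theta:=(1-H^{-1})(1-H^{-1/2})$. Define $\alpha$ by $\alpha^{2kH}=\theta$.

The model has $k$ stages. Stage $j$ has decision states $(j,1),\dots,(j,H)$, and the initial state is $(1,1)$. At $(j,n)$ there are two actions.

- *Breach* leads to a state $b_{j,n}$, and from there to $(j,n+1)$.
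- *Gamble* leads, with probability $1-H^{-2}$, to a neutral state and from there to $(j,n+1)$. With probability $H^{-2}$ the process is *promoted*: it follows a deterministic corridor of neutral states and reaches $(j+1,1)$ at time $2jH$.

Here $(j,H+1)$ stands for a common absorbing state. The state $(k+1,1)$ has cost one and leads to the absorbing state. All other costs are zero. Put $D_j:=\{b_{i,n}:i\ge j,\ 1\le n\le H\}$. Costs and ruin occur by time $2kH$, so their discount weights lie in $[\theta,1]$.

The policy $\pi$ draws $J\in\{0,\dots,k\}$ with $\mathbb P(J=j)=1/(\Lambda C_j)$. It breaches throughout stage $J$ and gambles in every other stage. Promotion from a stage has probability at most $1/H$, and is impossible from stage $J$. Hence
$$C_0V^0(\pi)\le\frac1\Lambda H^{-k},\qquad C_jR_j(\pi)\le\Big(\frac1\Lambda+\frac{C_j}H\Big)H^{-(j-1)}. \tag{13}$$

Let $\sigma$ be Markov. Each decision state can be reached at only one time, so $\sigma$ is described by independent choices, with probability $q_{j,n}$ of breaching at $(j,n)$. Put $q_j:=\sum_nq_{j,n}$, and condition on entering stage $j$, ignoring killing.

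If $q_j\le\sqrt H$, the probability of promotion is at least
$$(1-H^{-1})H^{-2}(H-q_j)\ge\theta/H.$$
If $q_j>\sqrt H$, draw all the choices and lotteries of the stage in advance. A breach occurs whenever no lottery gives promotion and some choice is a breach. This has probability at least $(1-H^{-1})(1-e^{-q_j})\ge\theta$.

It follows that, if $j$ is the first index with $q_j>\sqrt H$, then $R_j(\sigma)\ge\theta^{k+1}H^{-(j-1)}$. If there is no such index, then $V^0(\sigma)\ge\theta^{k+1}H^{-k}$.

Since $\theta\to1$ as $H\to\infty$, we can choose $H$ with $\theta^{k+1}>1/\Lambda+\max_jC_j/H$. By (13), every $\sigma$ then violates one of the required inequalities. $\square$

These finite models satisfy all of [20, Assumption 2.5]. Theorems 3.5 and 3.8 together give the characterization.

**Corollary 3.9.** A vector $(C_0,\dots,C_k)$ is attainable if and only if (1) holds. In particular, the least attainable common factor is $k+1$. For $k=1$ and $\epsilon>0$, the vector $(1+\epsilon,C_1)$ is attainable exactly when $C_1\ge1+1/\epsilon$.

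**Remark 3.10.** Ruin probabilities cannot be replaced by general first passage costs, as studied in [19], with any constants. Take one state $x$, actions $a$ and $b$, and $D_1=\{(x,a)\}$. Let $\pi$ use $a$ once and then $b$ forever. It spends no time before reaching $D_1$. A stationary policy with the same property always uses $a$, so $\mu^\varphi(D_1)=\mu^\pi(D_1)/(1-\alpha)$. This ratio is unbounded as $\alpha\uparrow1$.

## 4. AN EXAMPLE

We return to the system of [20, Example 4.1], and now allow its discount factor to approach one.

**Example 4.1.** (Cash balance) Let $S=\mathbb R$, $A(x)=[-|x|,|x|]$ and
$$x_{m+1}=x_m+a_m+\varepsilon_m,$$
with independent standard normal disturbances and an arbitrary initial distribution. We call $x+a$ the *target*. Assume that $0<\alpha(x)<1$ and that $\alpha(x)$ is a nondecreasing function of $|x|$.

Take the overdraft set $D_1=(-\infty,0)$. If $\sup\alpha<1$, Theorem 3.5 replaces any policy by a stationary one while at most doubling $R_1$ and all nonnegative costs. Without this bound on $\alpha$, any factor greater than two works for terminating policies.

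Part (b) of the next result shows that the strict inequality in Theorem 3.5(b) cannot be omitted, already for $k=0$ and $C_0=1$. Failure of exact equivalence for transient policies was found in [12]. Here we locate its threshold in this system.

**Proposition 4.2.** In Example 4.1, put $I:=\int_1^\infty(1-\alpha(x))\,x^{-1}dx$.

(a) If $I=\infty$, every policy is terminating and has the same occupation measure as some stationary policy.

(b) If $I<\infty$, there is a terminating policy $\pi$ such that no terminating $\varphi\in\Phi$ satisfies $\mu^\varphi\le\mu^\pi$. In particular, no stationary policy has occupation measure $\mu^\pi$.

*Proof.* (a) Under any policy, $|x_m|\le2^mX$, where $X:=1+|x_0|+\sum_m2^{-m}|\varepsilon_m|$ is almost surely finite. Hence $\sum_m\kappa(x_m)\ge\sum_m\kappa(2^mX)=\infty$, and the policy is terminating.

By (2), $\hat\mu^\pi$ is $\sigma$-finite, so $\mu^\pi=\hat\mu^\pi\circ\varphi$ for some $\varphi\in\Phi$. Iterating $\hat\mu^\pi=\gamma+\hat\mu^\pi P_\varphi$ gives $\mu^\varphi\le\mu^\pi$. Both measures integrate $\kappa>0$ to one, so they are equal.

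(b) For $i\ge1$, put $z_i:=(3/2)^i$ and $W_i:=[0.8z_i,1.2z_i)$. These intervals are disjoint, and the targets $0,z_1,\dots,z_{i+1}$ are admissible on $W_i$. Let $\nu_i$ be the normal law with mean $z_i$ and variance one.

A *shot at level $i$* is a transition from a time $m$ to $m+1\le\zeta$ with target $z_i$. It *succeeds* if $x_{m+1}\in W_i$ and $\zeta\ge m+2$. Its probability of failure is
$$f_i:=1-\int_{W_i}\alpha\,d\nu_i\in(0,1).$$
Since $f_i\le\kappa(0.8z_i)+\mathbb P(|\varepsilon_0|\ge0.2z_i)$ and $I<\infty$, we have $\sum_if_i<\infty$. We can therefore choose $1=n_0<n_1<\cdots$ such that $g_b:=\sum_{i\ge n_b}f_i$ satisfies
$$1/g_b-1\ge4^b/f_{n_{b-1}}\qquad(b\ge1). \tag{14}$$

For $b\ge1$, define a policy $\pi_b$ as follows. Its first target is $0$. If $x_1\in W_1$, it climbs through the targets $z_2,\dots,z_{n_b}$ and then repeats the round $z_{n_{b-1}},\dots,z_{n_b}$ indefinitely. If $x_1\notin W_1$, or as soon as a state misses the interval of its target, it uses the target $0$ forever.

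Each $\pi_b$ uses finitely many targets and is therefore terminating. Let $\pi$ select $\pi_b$ with probability $2^{-b}$. Then $\pi$ is terminating too.

Let $L_i$ be the expected number of shots at level $i$ under $\pi$. Each $\pi_b$ completes its climb with probability at least
$$c:=\mathbb P^\pi(x_1\in W_1,\ \zeta\ge2)\prod_{i\ge2}(1-f_i)>0.$$
A round of $\pi_{b+1}$ fails with probability at most $g_b$. So the expected number of its completed rounds is at least $c(1/g_b-1)$. By (14),
$$L_i\ge c\,2^{b-1}/f_{n_{b-1}}\ge c\qquad(n_b\le i\le n_{b+1},\ b\ge1). \tag{15}$$

Put $U_i:=\mu^\pi\{(x,a):x\in W_i,\ x+a\ne z_{i+1}\}$. Two kinds of decisions contribute to these numbers.

- Decisions with target $0$ have a finite total expected number $M$. Indeed, apart from time zero, this target is kept forever once chosen, and the killing probability per step is then a positive constant.
- Decisions to turn back occur only at level $n_b$ under $\pi_b$. Any two are separated by a successful shot at level $n_{b-1}$, so their expected number is at most $1/f_{n_{b-1}}$.

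Together with (15), this gives
$$\sum_{i\ge n_1}\frac{U_i}{L_i}\le\frac Mc+\sum_{b\ge1}\frac{2^{1-b}}c<\infty. \tag{16}$$

Suppose that $\varphi\in\Phi$ is terminating and $\mu^\varphi\le\mu^\pi$. By (2), $\mu^\varphi=\mu^\pi$, so $\mu^\pi=\hat\mu^\pi\circ\varphi$. Also $\hat\mu^\pi=\gamma+\mu^\pi P\ge L_i\nu_i$. Hence
$$\int_{W_i}\varphi(\{a:x+a\ne z_{i+1}\}\,|\,x)\,\nu_i(dx)\le U_i/L_i.$$
Under $\varphi$, a shot at level $i$ is thus followed immediately by a shot at level $i+1$ with probability at least $1-f_i-U_i/L_i$.

By (16), there is $i_0\ge n_1$ such that these lower bounds are positive for $i\ge i_0$ and have a positive product. A shot at level $i_0$ occurs under $\varphi$ with positive probability, because $\mu^\varphi=\mu^\pi$ and $L_{i_0}>0$. Therefore $\mathbb P^\varphi(\zeta=\infty)>0$, a contradiction. $\square$

For instance, let $\alpha(x)=1-(\log(3+|x|))^{-p}$ with $p>0$. Then the conclusion of [20, Theorem 3.4(b)] holds for this system exactly when $p\le1$.

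## 5. CONCLUSION

For Borel DTMDPs with $\sup\alpha<1$, the exact reduction to stationary policies does not extend to discounted ruin constraints, but a multiplicative one does. The factors valid for all such models are precisely those with $\sum_{j=0}^k1/C_j\le1$ (Corollary 3.9). Restricting to finite models and nested ruin sets, or allowing Markov policies, does not enlarge this region.

For terminating policies, the strict inequality suffices without a uniform bound on the discount factor, and the cash-balance system shows that equality can then fail. We have not determined the best factors for a fixed value of $\bar\alpha$, nor treated policies that are not terminating.
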